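\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{informalA}{Theorem \ref{thm:main}}
\newtheorem*{informalB}{Theorem \ref{thm:source}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{Maximum-entropy projections of symmetric random variables:\\ the limiting entropy is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
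Hao and Jog asked which $k$-dimensional projection of a random vector in $\mathbb R^n$ has the largest entropy. We show that the high-dimensional limit of the optimal value is uncomputable, even for i.i.d.\ symmetric coordinates. Let each coordinate be a uniform sample from a finite symmetric set of rationals plus independent standard Gaussian noise, and let $k=n/4$. The largest entropy of a projection, divided by $n$, converges, but no algorithm can approximate the limit from the set and a requested accuracy. The same holds for the mutual information of the best linear encoder of rate $1/4$ under a power constraint. The main step is to construct sources whose nearly optimal projection matrices have, approximately, a constant diagonal and off-diagonal entries in a prescribed finite symmetric set of rationals containing zero, provided that an exact projection of this kind exists. We combine this construction with the undecidability theorem of Bowen, Chapman and Vidick.
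\end{abstract}

\section{Introduction}

Let $Y=(Y_1,\dots,Y_n)^T$ have i.i.d.\ coordinates, and let $A$ be a $k\times n$ matrix with orthonormal rows. The entropy power inequality of Zamir and Feder \cite{ZF} gives
\begin{equation}\label{eq:zf}
h(AY)\ge \frac kn\,h(Y),
\end{equation}
so coordinate projections have the least entropy. Hao and Jog \cite{HJ} proved \eqref{eq:zf} for dependent vectors whose law is invariant under sign changes, provided that $A$ is \emph{balanced}, meaning that its columns have equal lengths. They also raised the opposite problem: find the $k$-dimensional projection with the \emph{largest} entropy.

For $k=1$ this problem has been studied closely. Ball et al.\ \cite{BNT} showed that the diagonal direction need not be optimal. Eskenazis et al.\ \cite{ENT} proved that it is optimal for Gaussian scale mixtures, and Eskenazis and Gavalakis \cite{EG} strengthened this to a concavity statement. The uniform distribution was recently treated by Ky \cite{Ky}. Counterexamples to related comparisons appear in Madiman et al.\ \cite{MNT} and Luo \cite{Luo}.

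When $k$ is proportional to $n$, the problem is that of designing the most informative linear measurements of a memoryless source. It was studied in this form by Chang et al.\ \cite{CWF}, who argued that random projections are nearly optimal for white signals. Optimal linear encoders under a power constraint were considered by Wu and Verd\'u \cite{WV}. For an i.i.d.\ Gaussian measurement matrix, the limiting mutual information is given by the single-letter replica formula \cite{RP,BMDK}. One would like a formula of this kind for the \emph{best} matrix, or at least a sequence of computable converse bounds that converges to its performance. We show that in general neither exists. In brief, the main result reads as follows.

\begin{informalA}
Let $Y_i=X_i+Z_i$ be i.i.d., where $X_i$ is uniform on a finite symmetric set $\cX\subset\mathbb Q$ and $Z_i$ is an independent standard Gaussian. No algorithm, given $\cX$ and a rational $\eps>0$, computes
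\[
\lim_{k\to\infty}\frac1{4k}\max\big\{h(AY):\ A\in\mathbb R^{k\times 4k},\ AA^T=I\big\}
\]
to within $\eps$.
\end{informalA}

Undecidability is known elsewhere in information theory, for example for channels with memory \cite{EP} and for network coding \cite{Li}. Two recent preprints treat Gaussian networks \cite{GN} and quantum capacity \cite{QC}. The present problem has one i.i.d.\ scalar source, one linear map and white Gaussian noise, and it is invariant under all signed permutations of the coordinates. The only place to store a computation is the law of a single real random variable.

\paragraph{Prescribing the maximizers:}
Most of the work goes into showing that this one law can control the entries of an optimal projection matrix, in all dimensions at once. Informally:

\begin{informalB}
Let $\alpha\in(0,1)$ be rational, and let $V\subset\mathbb Q$ be a finite symmetric set containing $0$. Suppose some orthogonal projection has all diagonal entries equal to $\alpha$ and all other entries in $V$. Then, for any tolerance, one can compute a set $\cX$ for which every sufficiently near-optimal projection of rank $\alpha n$ has these two properties up to that tolerance, in normalized Hilbert--Schmidt norm.
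\end{informalB}

The source is a mixture of widely separated components, of which a small fraction are slightly non-Gaussian. To leading order, the entropy of a projection $P$ is then a sum of one-coordinate terms and of pair interactions that depend on the entries $P_{ij}$. Perturbing a Gaussian is a familiar way to test entropy inequalities \cite{AZ,MNT,Luo}. The new ingredient is an exact product formula, equation \eqref{eq:product}, for the fourth-order interaction. With suitable complex frequencies, it lets us choose the interaction freely on a grid and penalize entries away from the grid.

The undecidability comes from the theorem of Bowen, Chapman and Vidick \cite{BCV}, which strengthens $\mathsf{MIP}^*=\mathsf{RE}$ \cite{JNVWY}. We use it to show that the existence of a balanced projection with prescribed entries is undecidable, with a gap (Theorem \ref{thm:frames}).

Section \ref{sec:main} states the results and derives Theorem \ref{thm:main} from Theorems \ref{thm:source} and \ref{thm:frames}. These are proved in Sections \ref{sec:source} and \ref{sec:frames}. Section \ref{sec:ext} treats the power constraint. Two supporting lemmas are proved in Appendix \ref{app}.

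\paragraph{Notation:}
We write $h$ for differential entropy, $H$ for discrete entropy and $I(\cdot\,;\cdot)$ for mutual information. The letter $Z$ denotes a standard Gaussian vector of the appropriate dimension, independent of everything else. Projections are orthogonal. For a matrix $Q$, the operator norm is $\|Q\|$, the Schatten norms are $\|Q\|_r$, and $Q_J$ is the principal submatrix indexed by $J$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Main results}\label{sec:main}

\begin{definition}
A \emph{constellation} is a finite nonempty set $\cX\subset\mathbb Q$ with $\cX=-\cX$. For a matrix $A$ with $n$ columns, let $I_\cX(A)=I(X;AX+Z)$, where $X$ is uniform on $\cX^n$. For rational $\alpha\in(0,1)$, let
\[
\cC_\alpha(\cX)=\sup\Big\{\frac1n I_\cX(A):\ \alpha n\in\mathbb N,\ A\in\mathbb R^{\alpha n\times n},\ AA^T=I\Big\}.
\]
\end{definition}

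Direct sums show that the maximum of $I_\cX(A)$ is superadditive in $n$, so $\cC_\alpha(\cX)$ is also the limit of the normalized maxima. If $A$ has $k$ orthonormal rows, then
\[
h\big(A(X+Z)\big)=I_\cX(A)+\frac k2\log2\pi e .
\]
Thus the limit in the introduction equals $\cC_{1/4}(\cX)+\frac18\log 2\pi e$.

\begin{theorem}\label{thm:main}
The set of pairs $(\cX,r)$, with $\cX$ a constellation and $r\in\mathbb Q$, such that $\cC_{1/4}(\cX)<r$ is not recursively enumerable. In particular, no algorithm computes $\cC_{1/4}(\cX)$ to within $\eps$ from the input $(\cX,\eps)$.
\end{theorem}

Call $V$ an \emph{entry set} if it is a finite symmetric subset of $\mathbb Q$ containing $0$. For an $n\times n$ projection $P$ of rank $\alpha n$, put
\[
d_V(P)=\frac1n\Big(\sum_i(P_{ii}-\alpha)^2+\sum_{i\ne j}\dist(P_{ij},V)^2\Big).
\]
So $d_V(A^TA)=0$ means that $A$ is balanced and that the inner products of distinct columns lie in $V$.

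\begin{theorem}\label{thm:source}
From a rational $\alpha\in(0,1)$, an entry set $V$ and a rational $\eta>0$, one can compute a constellation $\cX$ and rationals $a$ and $b>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $n$ and every $\alpha n\times n$ matrix $A$ with orthonormal rows,
\[
\frac1n I_\cX(A)\le a+b\big(\eta-d_V(A^TA)\big).
\]
\item[(ii)] If $d_V(P)=0$ for some projection $P$, of any size, then $\cC_\alpha(\cX)\ge a-b\eta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:frames}
Let $\alpha=1/4$. From a Turing machine $\cM$ one can compute an entry set $V$ with the following properties. If $\cM$ halts, then $d_V(P)=0$ for some projection $P$. If $\cM$ does not halt, then $\inf_P d_V(P)>0$, where the infimum is over projections of rank $n/4$ in all dimensions $n$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $\cM$, compute $V$ by Theorem \ref{thm:frames}. For $t=1,2,\dots$, let $(\cX_t,a_t,b_t)$ be given by Theorem \ref{thm:source} with $\eta=1/t$. Consider the inequality
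\[
\cC_{1/4}(\cX_t)<a_t-b_t/t .
\]
If $\cM$ halts, it fails for every $t$, by (ii). If $\cM$ does not halt, it holds as soon as $2/t<\inf_Pd_V(P)$, by (i). An enumeration of the strict upper bounds would therefore enumerate the non-halting machines, which is impossible. An approximation algorithm would provide such an enumeration.
\end{proof}

For fixed $n$, the maximum of $I_\cX(A)$ is the maximum of a computable continuous function on an explicit compact set, so it is computable. This gives the following consequence.

\begin{corollary}
There is no computable function $N(\cX,\eps)$ such that the supremum defining $\cC_{1/4}(\cX)$ is always attained to within $\eps$ in some dimension $n\le N(\cX,\eps)$.
\end{corollary}

\section{Sources with prescribed maximizers}\label{sec:source}

We first work with sources that carry a label known to the observer. The labels are removed in Section \ref{sec:assemble}.

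\begin{definition}
A \emph{labelled source} is a pair $(\tau,W)$, where $\tau$ is uniform on $\{\pm1,\dots,\pm T\}$ and, given $\tau=t$, the real variable $W$ has density $f_t$ with respect to the standard Gaussian measure. We require that each $f_t$ be smooth and constant outside a compact set, that
\[
\tfrac12\le f_t\le2,\qquad |(\log f_t)''|\le\tfrac12,\qquad f_{-t}(x)=f_t(-x),
\]
and that some $f_t$ be nonconstant.
\end{definition}

We use the same letters for vectors of i.i.d.\ copies. For a matrix $0\preceq Q\prec I$ of any size, define
\[
\Gamma(Q)=h\big(Q^{1/2}W+(I-Q)^{1/2}Z\,\big|\,\tau\big)-h(Z).
\]
This function is additive over diagonal blocks. The \emph{pair interaction} is
\[
G(p,p',\rho)=\Gamma\begin{pmatrix}p&\rho\\ \rho&p'\end{pmatrix}-\Gamma(p)-\Gamma(p').
\]
The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:reg}
For every labelled source, the following hold on the set of matrices between $0$ and $\frac78I$.
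\begin{enumerate}
\item[(a)] $|\Gamma(Q)-\Gamma(Q')|\le C\|Q-Q'\|_1$.
\item[(b)] $G(p,p',\rho)=\rho^2g(p,p',\rho)$, where $|g|\le C$ and $g$ is H\"older continuous with exponent $\frac12$ and constant $C$.
\item[(c)] For each $p\in(0,\frac12)$ there is $\kappa>0$ such that, for scalar $x\in[0,\frac78]$,
\[
\Gamma(x)\le\Gamma(p)+\Gamma'(p)(x-p)-\kappa(x-p)^2 .
\]
One can compute $\kappa$ from $p$ and the source.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dilute}
Let $0\preceq Q\preceq\frac78I$ be an $n\times n$ matrix, and let $J$ contain each index independently with probability $\delta$. For every labelled source,
\[
\Big|\E\,\Gamma(Q_J)-\delta\sum_i\Gamma(Q_{ii})-\delta^2\sum_{i<j}G(Q_{ii},Q_{jj},Q_{ij})\Big|\le Cn\,\delta^{25/12}.
\]
\end{lemma}

\subsection{Designing the pair interaction}

\begin{lemma}\label{lem:design}
Let $p\in(0,\frac12)$ and $\eta>0$ be rational, and let $m\in\mathbb N$. Let $F$ be an even continuous piecewise linear function with rational data that vanishes near $0$. One can compute a labelled source and a rational $\beta>0$ such that, for $|\rho|\le p$,
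\begin{align*}
G(p,p,\rho)&\le\beta\big(F(\rho)+\eta\rho^2\big),\\
G(p,p,\rho)&\ge\beta\big(F(\rho)-\eta\rho^2\big)\qquad\text{if also }m\rho\in\Z .
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: expansion to fourth order.}
Let $u$ be drawn uniformly from a finite list of nonzero smooth functions, with a law that is invariant under $u\mapsto-u$ and under reflection of the argument. Let $v$ be a smooth even function. Assume that all these functions have Gaussian mean zero and, for now, are constant outside a compact set. For small $\eps>0$, the densities
\[
f=1+\eps u+\eps^2v
\]
form a labelled source. Let $(\tilde u,\tilde f)$ be an independent copy of $(u,f)$.

Let $Q=\left(\begin{smallmatrix}p&\rho\\ \rho&p\end{smallmatrix}\right)$, and let $\xi\sim\mathcal N(0,Q)$ and $\zeta\sim\mathcal N(0,I-Q)$ be independent. For functions $w,\tilde w$, write
\[
[w,\tilde w]=\E_\zeta\,w(\xi_1+\zeta_1)\,\tilde w(\xi_2+\zeta_2),\qquad w_1=[w,1],\qquad w_2=[1,w].
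\]
Given the labels, the density of $Q^{1/2}W+(I-Q)^{1/2}Z$ at $y$, with respect to Gaussian measure, is $[f,\tilde f]$ evaluated at $\xi=Q^{1/2}y$. Write each entropy in $G$ as a second-moment term minus a relative entropy. The second-moment terms cancel because $\E W_1W_2=0$. With $\psi(x)=x\log x-x+1$, this gives
\[
-G(p,p,\rho)=\E\big\{\psi([f,\tilde f])-\psi(f_1)-\psi(\tilde f_2)\big\}.
\]
Now substitute
\[
[f,\tilde f]=1+\eps(u_1+\tilde u_2)+\eps^2(v_1+v_2+[u,\tilde u])+\eps^3([u,v]+[v,\tilde u])+\eps^4[v,v]
\]
into $\psi(1+x)=x^2/2-x^3/6+x^4/12+O(x^5)$. Terms that involve only one coordinate cancel, and terms that are odd in $u$ or in $\tilde u$ average to zero. Nothing survives below order four, and the coefficient of $\eps^4$ is
\begin{equation}\label{eq:K}
K(\rho)=\tfrac12\E\big(u_1\tilde u_2-[u,\tilde u]\big)^2+\E v_1v_2+2\E u_1[u,v]-\E u_1^2v_2 .
\end{equation}
Differentiating a Gaussian expectation in an off-diagonal covariance amounts to taking a mixed second derivative of the integrand. Hence $G$ is smooth in $(\rho,\eps)$, up to $|\rho|=p$. It is also even in $\rho$ and vanishes at $\rho=0$. Therefore
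\begin{equation}\label{eq:expand}
G(p,p,\rho)=-\eps^4K(\rho)+O(\eps^5\rho^2)\qquad\text{uniformly for }|\rho|\le p .
\end{equation}

Formula \eqref{eq:K} also makes sense when $u$ and $v$ are finite sums of exponentials and polynomials. Each term is the expectation of a product of at most four functions, evaluated at jointly Gaussian variables whose covariances are affine in $\rho$. Multiply $u$ and $v$ by a smooth even cutoff $\chi(x/R)$, with $\chi=1$ near $0$, and subtract the means. By the differentiation rule above and dominated convergence, the resulting functions $K$ converge in $C^2[-p,p]$ as $R\to\infty$. So $K/\rho^2$ converges uniformly. In view of \eqref{eq:expand}, with $\beta=\eps^4$, it suffices to find such sums $u,v$ for which, on $[-p,p]$,
\begin{equation}\label{eq:goal}
K(\rho)+F(\rho)\ge-\tfrac\eta2\rho^2,\qquad\text{and}\qquad K(\rho)+F(\rho)=0\ \text{ when }m\rho\in\Z .
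\end{equation}

\emph{Step 2: a product formula.}
For $s\in\mathbb C$, let $e_s(x)=e^{sx-s^2/2}$. Take $u=\sum_sc_se_s$, where $s$ ranges over a finite set closed under negation and conjugation. The random coefficients satisfy $c_{\bar s}=\overline{c_s}$ and $c_0=-\sum_{s\ne0}c_s$. Define
\[
\sigma(s,s')=e^{pss'}\,\E c_sc_{s'},\qquad
v^\circ=\frac12\sum_{s,s'}\sigma(s,s')\,(e_{s+s'}-e_s-e_{s'}+1).
\]
The function $v^\circ$ is real, even and of mean zero. Let $\mathsf h_l$ be the orthonormal Hermite polynomials, and take
\[
v=v^\circ+\sum_i\sqrt{\gamma_i}\,\mathsf h_{2l_i},
\]
with $\gamma_i\ge0$ and distinct integers $l_i\ge2$. We claim that
\begin{equation}\label{eq:product}
\begin{aligned}
K(\rho)&=K_\sigma(\rho)+\sum_i\gamma_i\rho^{2l_i},\qquad\text{where}\\
K_\sigma(\rho)&=\frac14\sum_{s,s',t,t'}\sigma(s,s')\sigma(t,t')\,(e^{\rho st}-1)(e^{\rho st'}-1)(e^{\rho s't}-1)(e^{\rho s't'}-1).
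\end{aligned}
\end{equation}

Gaussian integration gives
\[
[e_s,1][1,e_t]=e^{\rho st}[e_s,e_t],\qquad \E[e_s,e_t][e_{s'},e_{t'}]=e^{p(ss'+tt')+\rho(st'+s't)} .
\]
The bilinear form $\langle w,\tilde w\rangle=\E w_1\tilde w_2$ thus satisfies $\langle e_s,e_t\rangle=e^{\rho st}$ and $\langle\mathsf h_l,\mathsf h_{l'}\rangle=\rho^l\mathbf 1_{l=l'}$. For $w=e_t-1$ we obtain
\[
2\E u_1[u,w]-\E u_1^2w_2=-\sum_{s,s'}\sigma(s,s')(e^{\rho st}-1)(e^{\rho s't}-1)=-2\langle v^\circ,w\rangle .
\]
By linearity and differentiation in $t$, the two outer expressions also agree for $w=v$. So the last three terms of \eqref{eq:K} add up to
\[
\langle v,v\rangle-2\langle v^\circ,v\rangle=\sum_i\gamma_i\rho^{2l_i}-\langle v^\circ,v^\circ\rangle .
\]
Write $(x_1,x_2,x_3,x_4)=(e^{\rho st},e^{\rho st'},e^{\rho s't},e^{\rho s't'})$. After symmetrizing in $t,t'$, the first term of \eqref{eq:K} is the sum of $\frac14\sigma(s,s')\sigma(t,t')$ times
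\[
(x_1-1)(x_4-1)x_2x_3+(x_2-1)(x_3-1)x_1x_4 .
\]
The corresponding factor for $\langle v^\circ,v^\circ\rangle$ is
\[
(x_1x_2-1)(x_3x_4-1)-(x_1-1)(x_3-1)-(x_2-1)(x_4-1).
\]
The difference of these two polynomials is $\prod_{r=1}^4(x_r-1)$, which proves \eqref{eq:product}. Note that the frequency $0$ contributes to neither $v^\circ$ nor $K_\sigma$.

\emph{Step 3: resonant frequencies.}
Let $z=\sqrt{2\pi m}\,e^{\mathrm i\pi/4}$, so that $z^2=2\pi\mathrm im$ and $z\bar z=2\pi m$. For a large integer $N$, use the nonzero frequencies $rz$ and $r\bar z$ with $|r|\in\{1,2,N-2,N-1\}$. Let $\vartheta(r,r')$ be the symmetric array that equals $1$ at $\pm(1,N-1)$, equals $-1$ at $\pm(2,N-2)$, and vanishes except at these pairs and their transposes. For parameters $\lambda,\Lambda_0,\Lambda\ge0$, prescribe
\[
\sigma(rz,r'z)=\sigma(r\bar z,r'\bar z)=\lambda\,\vartheta(r,r'),\qquad
\sigma(rz,r'\bar z)=\mathbf 1_{r=r'}\big(\Lambda_0+\Lambda\mathbf 1_{|r|=1}\big).
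\]
This specifies the second moments of the real and imaginary parts of the $c_{rz}$. Their matrix is positive definite for every $\Lambda\ge0$ once $\Lambda_0$ is large in terms of $N$ and $\lambda$. It is realized by a uniform choice among the suitably scaled columns of its square root and their negatives. Adding the reflected coefficient vectors $(c_{-s})_s$ to the list leaves $\sigma$ unchanged. So $\sigma$ comes from a random function $u$ with the required invariances.

Let $\rho=j/m$ with $1\le j\le m$, and put $q=e^{2\pi j}$. If $s$ and $t$ lie on the same one of the lines $\mathbb Rz$ and $\mathbb R\bar z$, then $e^{\rho st}=1$. Hence a term of $K_\sigma$ vanishes unless $s,s'$ lie on one line and $t,t'$ on the other. In particular, $\Lambda_0$ and $\Lambda$ drop out. Collecting the remaining terms gives
\[
K_\sigma(j/m)=4\lambda^2\,(q^{N^2}+1)(\pi_{11}-2\pi_{12}+\pi_{22})=:-\lambda^2y_j,
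\]
where
\[
\pi_{rr'}=(1-q^{-rr'})(1-q^{-r(N-r')})(1-q^{-(N-r)r'})(1-q^{-(N-r)(N-r')}).
\]
As $N\to\infty$ we have $\pi_{rr'}\to1-q^{-rr'}$. With $c=2\pi N^2$, it follows that
\begin{equation}\label{eq:negative}
y_je^{-cj}\longrightarrow4\,(q^{-1}-2q^{-2}+q^{-4})>0 .
\end{equation}

\emph{Step 4: values on the grid.}
Put $l_i=\lceil ci/2\rceil$ for $1\le i\le m$. Since $i\log(j/i)<j-i$ for $j\ne i$, the $m\times m$ matrix with entries $(j/i)^{2l_i}e^{-c(j-i)}$ tends to the identity as $N\to\infty$. By \eqref{eq:negative}, we can therefore fix $N$ so that the vectors $\big((j/m)^{2l_i}\big)_{j\le m}$ form a basis of $\mathbb R^m$ in which $(y_j)_{j\le m}$ has strictly positive coordinates. For large $\lambda$, the vector $\big(\lambda^2y_j-F(j/m)\big)_{j\le m}$ then has positive coordinates too. Take these coordinates as the $\gamma_i$, and fix $\Lambda_0$. By \eqref{eq:product} and evenness, $K=-F$ at the grid points.

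\emph{Step 5: values off the grid.}
Write $K=K_0+\Lambda K_1+\Lambda^2K_2$. Formula \eqref{eq:product} gives
\[
K_2(\rho)=8\sin^2(\pi m\rho)\big[(e^{2\pi m\rho}-1)^2+(e^{-2\pi m\rho}-1)^2\big]\ge\rho^2\sin^2(\pi m\rho).
\]
In each term of $K_1$, one of the pairs $(s,s')$, $(t,t')$ has a member on each line. The term therefore has two factors of the form $e^{2\pi\mathrm irm\rho}-1$ with $r\in\Z$, and its other two factors are $O(|\rho|)$. Thus $K_1=O(\rho^2\sin^2(\pi m\rho))$ on $[-p,p]$, and for large $\Lambda$,
\[
K(\rho)\ge K_0(\rho)+\Lambda\rho^2\sin^2(\pi m\rho).
\]
The function $(K_0+F)/\rho^2$ is continuous on $[-p,p]$ and vanishes at the grid points. This includes $0$, because $K_0=O(\rho^4)$. By compactness, \eqref{eq:goal} holds for all large $\Lambda$.

The parameters $N,\lambda,\Lambda_0,\Lambda,R,\eps$ are chosen in this order. Each requirement can be met with strict inequalities between computable reals, which are explicit numbers or maxima of computable continuous functions on compact intervals. Each parameter can thus be found by a terminating search.
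\end{proof}

\subsection{Proof of Theorem \ref{thm:source}}\label{sec:assemble}

It is enough to prove the theorem with $8\eta$ in place of $\eta$ in the conclusions. Define
\[
U(x)=x^2-\dist(x,V)^2=\max_{v\in V}\,(2vx-v^2).
\]
This function is even, piecewise linear and zero near $0$. For a projection $P$ of rank $k=\alpha n$ we have $\sum_{i,j}P_{ij}^2=\tr P=\alpha n$, and so
\begin{equation}\label{eq:Usum}
\sum_{i\ne j}U(P_{ij})=n\big(\alpha(1-\alpha)-d_V(P)\big).
\end{equation}
Apply Lemma \ref{lem:design} with $p=\alpha/2$, with $F(\rho)=U(2\rho)$, and with an $m$ such that $\frac12V\subset\frac1m\Z$.

\emph{Step 1: summing the interactions.}
Let $0\preceq Q\preceq\frac34I$. Fix $i\ne j$ and put $\omega=|Q_{ii}-p|+|Q_{jj}-p|$. Then $|Q_{ij}|\le\min(\frac38,p+\omega)$. Let $\rho$ be the point of $[-p,p]$ nearest to $Q_{ij}$. Lemma \ref{lem:reg}(b) gives $g(Q_{ii},Q_{jj},Q_{ij})\le g(p,p,\rho)+C\omega^{1/2}$. Since $F(\rho)/\rho^2$ is Lipschitz, we obtain
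\[
G(Q_{ii},Q_{jj},Q_{ij})\le\beta U(2Q_{ij})+Q_{ij}^2\,(2\beta\eta+C_1\omega^2),
\]
where $C_1$ is computable from $V,\eta,\beta$. Each row of $Q$ has length at most $1$, so the sum of $Q_{ij}^2\omega^2$ over $i<j$ is at most $2\sum_i(Q_{ii}-p)^2$.

Choose a rational $\delta\in(0,1)$ with $2C_1\delta\le\kappa$ and $C\delta^{1/12}\le\beta\eta$, where $\kappa$ and $C$ come from Lemmas \ref{lem:reg}(c) and \ref{lem:dilute}. Put $b=\beta\delta^2/2$. These two lemmas give
\begin{equation}\label{eq:upper}
\E\,\Gamma(Q_J)\le n\delta\,\Gamma(p)+\delta\,\Gamma'(p)(\tr Q-np)+b\Big(\sum_{i\ne j}U(2Q_{ij})+4\eta n\Big).
\end{equation}
If $d_V(P)=0$, the lower bound in Lemma \ref{lem:design} applies to every pair in $P/2$. Lemma \ref{lem:dilute} and \eqref{eq:Usum} then give
\begin{equation}\label{eq:lower}
\E\,\Gamma(P_J/2)\ge n\delta\,\Gamma(p)+bn\big(\alpha(1-\alpha)-4\eta\big).
\end{equation}

\emph{Step 2: the diluted source.}
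Let $(\hat\tau_i,\hat W_i)$ be i.i.d.\ pairs. With probability $\delta$ the pair is drawn from the labelled source. Otherwise $\hat\tau_i=0$ and $\hat W_i$ is standard Gaussian. For any matrix $A$ with $n$ columns,
\begin{equation}\label{eq:cond}
I(\hat W;A\hat W+Z\mid\hat\tau)=\tfrac12\log\det(I+AA^T)+\E\,\Gamma(Q_J),\qquad Q=A^T(I+AA^T)^{-1}A .
\end{equation}
To see this, multiply the output by $(I+AA^T)^{-1/2}$, condition on $J=\{i:\hat\tau_i\ne0\}$, and merge the Gaussian terms. The result has the law of $BW+(I-BB^T)^{1/2}Z$, where $B^TB=Q_J$. A singular value decomposition of $B$ gives \eqref{eq:cond}. If $AA^T=I$, then $Q=A^TA/2$ and $\tr Q=np$.

Let $\hat X=L\hat\tau+\hat W$, with $L$ to be chosen. Its coordinates are i.i.d.\ and symmetric, and
\begin{equation}\label{eq:chain}
I(\hat X;A\hat X+Z)=nH(\hat\tau_1)-H(\hat\tau\mid A\hat X+Z)+I(\hat W;A\hat W+Z\mid\hat\tau).
\end{equation}
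Set $a_0=H(\hat\tau_1)+\frac\alpha2\log2+\delta\,\Gamma(p)+b\alpha(1-\alpha)$. By \eqref{eq:Usum}, \eqref{eq:upper}, \eqref{eq:cond} and \eqref{eq:chain}, every $A$ with $\alpha n$ orthonormal rows satisfies
\begin{equation}\label{eq:i}
\tfrac1nI(\hat X;A\hat X+Z)\le a_0+b\big(4\eta-d_V(A^TA)\big).
\end{equation}

\emph{Step 3: recovering the labels.}
Suppose that $P_0$ has size $n_0$ and $d_V(P_0)=0$. For an integer $\ell\ge1/\alpha$, let $P=P_0\otimes I_\ell$ and $n=n_0\ell$. Then $d_V(P)=0$. Split the coordinates into $n_0$ groups of size $\ell$. On each group, place the unit vector $w$ proportional to $\big((2T+1)^r\big)_{0\le r<\ell}$.

Choose $A$ with $k=\alpha n$ orthonormal rows whose span contains these $n_0$ vectors and a $(k-n_0)$-dimensional subspace of the range of $P$. Then $\|A^TA-P\|_1\le2n/\ell$. By Lemma \ref{lem:reg}(a), replacing $P$ by $A^TA$ changes the left side of \eqref{eq:lower} by at most $Cn/\ell$. Fix $\ell$ so that this is at most $b\eta n$.

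For each group, the output $A\hat X+Z$ reveals $L\langle w,\hat\tau\rangle$ up to an error with second moment at most $3$. The number $\langle w,\hat\tau\rangle$ determines all labels in the group. By the inequalities of Chebyshev and Fano, $H(\hat\tau\mid A\hat X+Z)\le b\eta n$ once $L$ exceeds a computable function of $\ell$, $T$ and $b\eta$. Fix such an $L$. Neither $\ell$ nor $L$ depends on $P_0$ or $n_0$. We obtain
\begin{equation}\label{eq:ii}
\tfrac1nI(\hat X;A\hat X+Z)\ge a_0-6b\eta .
\end{equation}

\emph{Step 4: passing to a constellation.}
We use a form of the Wasserstein continuity of entropy \cite{PW}. Let $(X_i,\hat X_i)$ be i.i.d.\ pairs of centered variables with $\E(X_i-\hat X_i)^2\le\eps^2\le1$. Let $A$ be $k\times n$ with $\tr AA^T\le k$. Put $Y=AX+Z$ and $\hat Y=A\hat X+Z$, so that $\E|Y-\hat Y|^2\le k\eps^2$. The density $\hat f$ of $\hat Y$ satisfies $\nabla^2\log\hat f\succeq-I$ and has Fisher information at most $k$. Hence
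\[
h(Y)-h(\hat Y)\le\E\log\frac{\hat f(\hat Y)}{\hat f(Y)}\le\big(k\,\E|Y-\hat Y|^2\big)^{1/2}+\tfrac12\E|Y-\hat Y|^2\le2k\eps .
\]
The same bound holds with the roles reversed.

The law of $\hat X_1$ is symmetric, with a computable positive density and Gaussian tails. Rounding a fine symmetric set of its quantiles to distinct rationals gives a computable constellation $\cX$ whose uniform law has such a coupling with $2\eps\le b\eta$. Finally, choose a rational $a$ within $b\eta$ of $a_0$. Then \eqref{eq:i} gives (i), and \eqref{eq:ii} gives (ii). \qed

\begin{corollary}
In the setting of Theorem \ref{thm:source}(ii), every $\alpha n\times n$ matrix $A$ with orthonormal rows and $\frac1nI_\cX(A)\ge\cC_\alpha(\cX)-b\eta$ satisfies $d_V(A^TA)\le3\eta$.
\end{corollary}

For example, let $\alpha=1/r$ and $V=\{0,\pm1/r\}$. Up to signed permutations, the projections with $d_V=0$ are the direct sums of projections onto the direction $(1,\dots,1)^T/\sqrt r$ studied by Hao and Jog. In contrast, a projection with uniformly small off-diagonal entries, such as a typical random projection, has $d_V=\alpha(1-\alpha)$ by \eqref{eq:Usum}.

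\section{Balanced projections with prescribed entries}\label{sec:frames}

We use the following theorem of Bowen, Chapman and Vidick \cite[Theorem 1.1]{BCV}. From a Turing machine $\cM$ one can compute a finite game, with a distribution $\mu$ on question pairs $(x,y)$, answers that are bit strings of length at most $\Lambda$, and a set of losing tuples $(x,y,a,b)$. A strategy assigns to each question $x$ a family of projections $(E_{x,a})_a$ on $\mathbb C^N$ with sum $I$. Its loss is
\[
\sum_{(x,y,a,b)\text{ losing}}\mu(x,y)\,\tfrac1N\tr(E_{x,a}E_{y,b}).
\]
If $\cM$ does not halt, every strategy has loss at least $\frac12$. If $\cM$ halts, there is a strategy of loss $0$ in which each $E_{x,a}$ is a product of at most $\Lambda$ factors $(I\pm S)/2$, with $S$ a signed permutation matrix \cite[equation (3)]{BCV}. These projections have entries in $2^{-\Lambda}\Z$.

\begin{proof}[Proof of Theorem \ref{thm:frames}]
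\emph{Step 1: linear equations for projections.}
Introduce an unknown $E_{x,a}$ for each question and answer, and impose $\sum_aE_{x,a}=I$. For each losing tuple with $\mu(x,y)>0$, introduce another unknown $E'$ and impose $E_{x,a}+E_{y,b}+E'=I$. This gives finitely many unknowns $(E_\omega)_{\omega\in\Omega}$ and equations
\begin{equation}\label{eq:system}
\sum_{\omega\in B}E_\omega=I\qquad(B\in\mathcal B),
\end{equation}
where each $B$ is a list, possibly with repetitions.

If $\cM$ halts, \eqref{eq:system} has a solution in real projection matrices with entries in $2^{-\Lambda}\Z$. If $\cM$ does not halt, it has no solution by projections in a tracial ultraproduct of matrix algebras. Indeed, projections with sum $I$ are mutually orthogonal, and each family $(E_{x,a})_a$ lifts to families of matrix projections with sum $I$. A solution would thus give strategies with arbitrarily small loss.

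\emph{Step 2: a family of balanced projections.}
Suppose that $(E_\omega)$ is a solution in $N\times N$ projections with entries in $2^{-\Lambda}\Z$. For angles $\theta=(\theta_{j,\omega})$, with $1\le j\le4$ and $\omega\in\Omega\cup\{0\}$, define
\[
O_j(\theta)=e^{\mathrm i\theta_{j,0}}\prod_{\omega\in\Omega}\big(I-E_\omega+e^{\mathrm i\theta_{j,\omega}}E_\omega\big),\qquad
P(\theta)=\tfrac14\big(O_i(\theta)O_j(\theta)^*\big)_{i,j=1}^4 ,
\]
where the product is taken in a fixed order. (Block projections of this shape are also used in \cite[Section 13]{GN}.) The $O_j$ are unitary. Identifying $\mathbb C$ with $\mathbb R^2$, we regard $P(\theta)$ as a real projection of size $8N$ with diagonal $\frac14$.

Each entry of $P(\theta)$ is a real trigonometric polynomial whose frequency vectors have coordinates in $\{-1,0,1\}$. Its sine and cosine coefficients lie in
\[
2^{-2\Lambda|\Omega|-2}\,\Z\cap[-1,1],
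\]
because in an off-diagonal block each coefficient is, up to sign, a quarter of an entry of a product of $2|\Omega|$ projections. Let $\cE_0$ be the set of all trigonometric polynomials with such frequencies and coefficients. It is finite and does not depend on $N$ or on the solution.

Let $s_1,\dots,s_4\in\{\pm1\}^4$ be the rows of a Hadamard matrix, and let $\Pi_c=\frac14s_cs_c^T$. We name two kinds of special points $\theta$; angles that are not mentioned are zero.
\begin{itemize}
\item If $e^{\mathrm i\theta_{j,0}}=s_c(j)$, then $P(\theta)$ equals $P^c:=\Pi_c\otimes I$.
\item If $c\ne c'$, $e^{\mathrm i\theta_{j,0}}=s_{c'}(j)$ and $e^{\mathrm i\theta_{j,\omega}}=s_c(j)s_{c'}(j)$ for one $\omega\in\Omega$, then $P(\theta)$ equals $P_\omega^{cc'}:=\Pi_c\otimes E_\omega+\Pi_{c'}\otimes(I-E_\omega)$.
\end{itemize}
These values satisfy
\begin{equation}\label{eq:rel}
\begin{aligned}
P^1+P^2+P^3+P^4&=I,&\qquad P_\omega^{cc'}+P_\omega^{c'c}&=P^c+P^{c'},\\
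P_\omega^{12}+P_\omega^{23}+P_\omega^{31}&=P^1+P^2+P^3,&\qquad \sum_{\omega\in B}P_\omega^{12}&=P^1+(|B|-1)P^2 .
\end{aligned}
\end{equation}
Let $\cE$ consist of those $\varphi\in\cE_0$ whose values at the special points satisfy the scalar version of \eqref{eq:rel}, with $I$ replaced by $0$. The set $\cE$ is computable from $\cM$, is symmetric, and contains $0$. It contains every off-diagonal entry of $P(\theta)$.

\emph{Step 3: a generic rational point.}
For an integer $D$, let $\mathcal F_D$ be the finite set of expressions $\sum_{r=0}^D\varphi_r\tilde\varphi_r-\varphi$, with all functions taken from $\cE\cup\{\frac14\}$. Search for $D$ and a point $\theta^*$ with rational sines and cosines such that:
\begin{enumerate}
\item[(a)] evaluation at $\theta^*$ is injective on $\cE$;
\item[(b)] $\varphi(\theta^*)^2\ge4/D$ for every nonzero $\varphi\in\cE$;
\item[(c)] no nonzero member of $\mathcal F_D$ vanishes at $\theta^*$.
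\end{enumerate}
These conditions are decidable. A nonzero trigonometric polynomial has a nowhere dense zero set. So (a) and (b) hold on a nonempty open set for some $D$, and (c) holds on a dense open subset of it. Points with rational sines and cosines are dense, so the search ends.

Put $V=\{\varphi(\theta^*):\varphi\in\cE\}$. If $\cM$ halts, then $d_V(P(\theta^*))=0$.

\emph{Step 4: the converse.}
Suppose that $d_V(P)\to0$ along a sequence of projections. We write $n$ for their sizes, and $o(n)$ for a quantity whose ratio to $n$ tends to zero along the sequence. Round $P$ to a symmetric matrix $M$ with diagonal $\frac14$ and off-diagonal entries in $V$, so that $\|M-P\|_2^2=o(n)$.

A row with $|M_i|>2$ satisfies $|M_i|\le2|M_i-P_i|$. We may therefore set the off-diagonal entries in these rows and the corresponding columns to zero, and still have $\|M-P\|_2^2=o(n)$. By (b), each row now has at most $D$ nonzero off-diagonal entries. Hence $\|M\|$ is bounded and $\|M^2-M\|_2^2=o(n)$. The entries of $M^2-M$ lie in a fixed finite set, so only $o(n)$ of them are nonzero.

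By (a), each off-diagonal entry of $M$ is $\varphi(\theta^*)$ for a unique $\varphi\in\cE$. Replace it by $\varphi(\theta)$ to obtain a symmetric matrix $M(\theta)$ with bounded operator norm. Every entry of $M(\theta)^2-M(\theta)$ belongs to $\mathcal F_D$. By (c), all but $o(n)$ of these entries vanish identically. Consequently, for every $\theta$, the sequence $M(\theta)$ defines a projection of trace $\frac14$ in a tracial ultraproduct.

Denote these projections at the special points by $P^c$ and $P^{cc'}_\omega$. They satisfy \eqref{eq:rel}. Off the diagonal this is the definition of $\cE$, and on the diagonal it holds because every entry is $\frac14$.

The first relation makes the $P^c$ mutually orthogonal. The second gives $P_\omega^{cc'}\le P^c+P^{c'}$. Multiplying the third by $P^1$ on the left and by $P^2$ on the right now gives $P^1P_\omega^{12}P^2=0$. It follows that $P^1P_\omega^{12}=P^1P_\omega^{12}P^1$. So $P^1$ commutes with $P^{12}_\omega$, and $E_\omega:=P^1P_\omega^{12}$ is a projection. The fourth relation gives $\sum_{\omega\in B}E_\omega=P^1$.

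We have solved \eqref{eq:system} in the corner cut out by $P^1$. Since $P^1$ has positive trace and lifts to matrix projections, this corner is again a tracial ultraproduct of matrix algebras. By Step 1, $\cM$ halts.
\end{proof}

\section{Extensions}\label{sec:ext}

In the design of linear encoders and spreading sequences, one usually constrains only the total power. Let $\cC^*_\alpha(\cX)$ be the supremum of $\frac1nI_\cX(A)$ over all $k\times n$ matrices with $k=\alpha n$ and $\tr AA^T\le k$.

\begin{theorem}
Theorem \ref{thm:main} holds with $\cC_{1/4}^*$ in place of $\cC_{1/4}$.
\end{theorem}

\begin{proof}
Since $\cC_\alpha^*\ge\cC_\alpha$, only the upper bound in Section \ref{sec:assemble} needs attention. We are free to decrease $\delta$ there. Rotating the output, we may assume that the rows of $A$ are $\sqrt{\lambda_j}\,r_j^T$, with $r_1,\dots,r_k$ orthonormal and $\sum_j\lambda_j\le k$. Put
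\[
\phi(\lambda)=\tfrac12\log(1+\lambda)+\delta\,\Gamma'(p)\Big(\frac\lambda{1+\lambda}-\frac12\Big).
\]
For small $\delta$ we have $\phi'(1)\ge\frac16$, and $\phi''\le-\frac1{50}$ on $[0,3]$. The conditional information in \eqref{eq:cond} is at most
\[
\mathcal L=I(\hat W;A\hat W+Z\mid\hat\tau)-\phi'(1)\sum_j(\lambda_j-1).
\]
By \eqref{eq:immse}, the derivative of the information in $\lambda_j$ is half the minimum mean squared error for $\langle r_j,\hat W\rangle$. This derivative is at most $1/(2\lambda_j)$. So replacing each $\lambda_j$ by $\min(\lambda_j,3)$ does not decrease $\mathcal L$. After this replacement, $Q\preceq\frac34I$.

Let $P=\sum_jr_jr_j^T$ and $\omega^2=\sum_j(\lambda_j-1)^2$, so that $\|2Q-P\|_2\le\omega$. Since $|U'(x)|\le4|x|$, the Cauchy--Schwarz inequality gives $\sum_{i\ne j}|U(2Q_{ij})-U(P_{ij})|\le10\sqrt n\,\omega$. From \eqref{eq:upper} and \eqref{eq:cond} we get
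\[
\mathcal L\le\frac k2\log2+n\delta\,\Gamma(p)+b\Big(\sum_{i\ne j}U(P_{ij})+4\eta n\Big)+10b\sqrt n\,\omega-\frac{\omega^2}{100}.
\]
The last two terms add up to at most $2500b^2n$, which is at most $b\eta n$ for small $\delta$. Thus \eqref{eq:i} holds with right side $a_0+b(5\eta-d_V(P))$. Step 4 of Section \ref{sec:assemble} used only $\tr AA^T\le k$. After rescaling $\eta$, we obtain
\[
\cC_\alpha^*(\cX)\le a+b\big(\eta-\inf_Pd_V(P)\big),
\]
and the proof of Theorem \ref{thm:main} applies unchanged.
\end{proof}

\section{Conclusion}

For i.i.d.\ symmetric coordinates, the smallest entropy of a projection is given by \eqref{eq:zf}. We have shown that the largest entropy at $k=n/4$ has no computable asymptotic formula that is valid for all such sources. In particular, no single-letter expression that can be evaluated to arbitrary accuracy gives the performance of the best linear encoder for every constellation, and no effective family of converse bounds is complete.

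The result concerns algorithms that work for all constellations and all accuracies. Our constellations are very large, and the gaps $b$ are very small. We have not settled the problem for Gaussian scale mixtures, which Hao and Jog singled out, or for log-concave sources; a simple answer may exist for these classes. Theorem \ref{thm:source} holds at every rational rate, but we have proved uncomputability only at rate $1/4$.

\appendix
\section{Proofs of lemmas}\label{app}

Throughout, matrices $Q$ lie between $0$ and $\frac78I$. Set $R=(I-Q)^{-1}$ and $S=R-I$. On one probability space carrying $(\tau,W,Z)$, define
\[
\Sigma_Q=\Cov(W\mid\tau,\,S^{1/2}W+Z),\qquad \Psi_Q=R-R\Sigma_QR .
\]
Each posterior density has a negative logarithm with Hessian at least $\frac12I$. It therefore satisfies a Poincar\'e inequality with constant $2$ \cite{BL}. In particular, $\|\Sigma_Q\|\le2$ and $\|\Psi_Q\|\le C$. If $Q$ is block diagonal, then so is $\Psi_Q$, and its blocks are independent.

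The first two derivatives of $\mathcal I(S)=I(W;S^{1/2}W+Z\mid\tau)$ in a symmetric direction $D$ are \cite{PP,RPD}
\begin{equation}\label{eq:immse}
\mathcal I'[D]=\tfrac12\E\tr(\Sigma D),\qquad \mathcal I''[D]=-\tfrac12\E\tr(\Sigma D\Sigma D),
\end{equation}
where $\Sigma$ is the posterior covariance. We have $\Gamma(Q)=\mathcal I(S)+\frac12\log\det(I-Q)$. Along the line $Q+t\Delta$ we have $\dot S=R\Delta R$ and $\ddot S=2R\Delta R\Delta R$. The chain rule gives
\begin{equation}\label{eq:deriv}
\Gamma'[\Delta]=-\tfrac12\E\tr(\Psi_Q\Delta),\qquad \Gamma''[\Delta]=-\tfrac12\E\tr(\Psi_Q\Delta\Psi_Q\Delta).
\end{equation}
These formulas extend to singular $Q$ by the following continuity estimate.

\begin{lemma}\label{lem:couple}
$\E\|\Psi_Q-\Psi_{Q'}\|_2^2\le C\|Q-Q'\|_1$.
\end{lemma}

\begin{proof}
Let $T_t$ interpolate linearly between $S^{1/2}$ and $S'^{1/2}$. Let $\pi_t$ be the posterior given $\tau$ and $T_tW+Z$, with mean $\bar w$ and covariance $\Sigma_t$. Its density with respect to the prior is proportional to $\exp(-\frac12|T_t(W-w)+Z|^2)$. The derivative $\chi(w)$ of this exponent in $t$ satisfies
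\[
\nabla\chi(w)=(T_t\dot T+\dot TT_t)(W-w)+\dot TZ .
\]
For a symmetric matrix $B$,
\[
\tr(B\dot\Sigma_t)=\Cov_{\pi_t}\big((w-\bar w)^TB(w-\bar w),\ \chi(w)\big).
\]
By the Poincar\'e inequality, the two arguments have variances at most $16\|B\|_2^2$ and $2\int|\nabla\chi|^2d\pi_t$. So $\|\dot\Sigma_t\|_2^2\le32\int|\nabla\chi|^2d\pi_t$.

Given the observations, $W$ and $w$ are independent samples from $\pi_t$, so $W-w$ is centered with covariance at most $4I$. Hence $\E\|\dot\Sigma_t\|_2^2\le C\|\dot T\|_2^2$. The Powers--St\o rmer inequality \cite{PS} gives
\[
\|\dot T\|_2^2=\|S^{1/2}-S'^{1/2}\|_2^2\le\|S-S'\|_1 .
\]
Finally, $S-S'=R-R'=R(Q-Q')R'$. So both $\|S-S'\|_1$ and $\|R-R'\|_2^2$ are at most $C\|Q-Q'\|_1$, and the lemma follows.
\end{proof}

Suppose that $Q^\circ$ is block diagonal and that $\Delta$ vanishes on its blocks. Then the first derivative in \eqref{eq:deriv} is zero at $Q^\circ$. Writing $\Psi_t=\Psi_{Q^\circ+t\Delta}$, we have
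\begin{equation}\label{eq:taylor}
\Gamma(Q^\circ+\Delta)-\Gamma(Q^\circ)=-\frac12\int_0^1(1-t)\,\E\tr(\Psi_t\Delta\Psi_t\Delta)\,dt .
\end{equation}
In absolute value this is at most $C\|\Delta\|_2^2$.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Part (a) follows from \eqref{eq:deriv}. Part (b) follows from \eqref{eq:taylor} for $2\times2$ matrices and from Lemma \ref{lem:couple}.

For (c), the scalar function $\Gamma''(x)=-\frac12\E\Psi_x^2$ is nonpositive; this concavity is also a consequence of Costa's inequality \cite{Costa}. By Lemma \ref{lem:couple}, $\Gamma''$ is H\"older continuous with an absolute constant. It thus suffices to show that $\Gamma''(p)<0$, since $\kappa$ can then be computed from this number.

Suppose that $\Psi_p=0$ almost surely, and let $s=p/(1-p)$. Then for each label $t$, the function $y\mapsto\log\int e^{yw-(1+s)w^2/2}f_t(w)\,dw$ has constant second derivative $1/(1+s)$. By uniqueness of Laplace transforms, $\log f_t$ is affine. Since $f_t$ is bounded, it is constant. This holds for every $t$, contrary to the definition of a labelled source.
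\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dilute}]
Write $G_{ij}=G(Q_{ii},Q_{jj},Q_{ij})$ and $\theta=\delta^{1/3}$. Call $i\ne j$ \emph{neighbors} if $|Q_{ij}|>\theta$. Since $\sum_jQ_{ij}^2\le1$, each index has at most $\theta^{-2}$ neighbors. Split $J$ into the connected components of the graph induced on it. Write $Q_J=Q^\circ+\Delta$, where $Q^\circ$ keeps the entries within components.

\emph{Pairs within a component.}
Compare $\Gamma(Q^\circ)$ with $\sum_{i\in J}\Gamma(Q_{ii})$ plus the sum of $G_{ij}$ over pairs $i<j$ in a common component. Components of size one or two cause no error. By \eqref{eq:taylor}, a larger component causes an error of at most $C$ times the sum of $Q_{ij}^2$ over its pairs.

If $i$ and $j$ lie in a common component of size at least three, one of them has a neighbor in $J\setminus\{i,j\}$. Given $i,j\in J$, this has probability at most $2\delta\theta^{-2}$. The expected error is therefore at most $Cn\delta^3\theta^{-2}=Cn\delta^{7/3}$.

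\emph{The size of $\Delta$.}
Let $B$ keep the off-diagonal entries of $Q$ of absolute value at most $\theta$. The discarded off-diagonal entries have absolute row sums at most $1/\theta$. So $\|B\|\le3/\theta$ and $\tr B^4\le9n/\theta^2$.

Expand $\tr B_J^4$ over closed walks. The walks on three vertices have nonnegative weights with total at most $2n$. The walks on two vertices have nonnegative weights with total at most $n\theta^2$. Therefore
\[
\E\tr B_J^4\le\delta^4\tr B^4+2n\delta^3+n\delta^2\theta^2\le Cn\delta^{8/3}.
\]
The matrix $\Delta$ is $B_J$ minus its block-diagonal part. Taking a block-diagonal part does not increase Schatten norms, so $\E\|\Delta\|_4^4\le Cn\delta^{8/3}$.

\emph{Pairs in different components.}
Let $D$ be the diagonal part of $Q_J$. In \eqref{eq:taylor} we replace $\Psi_t$ by $\Psi_D$, using
\[
\big|\tr(\Psi_t\Delta\Psi_t\Delta)-\tr(\Psi_D\Delta\Psi_D\Delta)\big|
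=\big|\tr\big((\Psi_t-\Psi_D)\Delta(\Psi_t+\Psi_D)\Delta\big)\big|
\le C\|\Psi_t-\Psi_D\|_2\,\|\Delta\|_4^2 .
\]
By Lemma \ref{lem:couple}, averaging also over $J$,
\[
\E\|\Psi_t-\Psi_D\|_2^2\le C\,\E\big[|J|^{1/2}\|Q_J-D\|_2\big]\le C(n\delta)^{1/2}(n\delta^2)^{1/2}=Cn\delta^{3/2}.
\]
The expected error of the replacement is thus at most $C(n\delta^{3/2})^{1/2}(n\delta^{8/3})^{1/2}=Cn\delta^{25/12}$.

The matrix $\Psi_D$ is diagonal with independent entries. After the replacement, the right side of \eqref{eq:taylor} equals
\[
-\frac12\sum_{i<j}\Delta_{ij}^2\,\E\Psi_{Q_{ii}}\,\E\Psi_{Q_{jj}}=\sum_{i<j}\Delta_{ij}^2\,g(Q_{ii},Q_{jj},0).
\]
Since $|\Delta_{ij}|\le\theta$, Lemma \ref{lem:reg}(b) shows that this differs from the sum of $G_{ij}$ over pairs in different components by at most $C\theta^{1/2}\|\Delta\|_2^2$. The expectation of this error is at most $Cn\delta^{13/6}$.

Adding the three errors, we find that $\E\,\Gamma(Q_J)$ is within $Cn\delta^{25/12}$ of the expectation of $\sum_{i\in J}\Gamma(Q_{ii})+\sum_{i<j,\ i,j\in J}G_{ij}$. This is the assertion.
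\end{proof}

\end{document}
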